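# Inferring Two-Layer Diffusion Structures of Heterogeneous Cascades without Contraction Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double mixture model of Yuan, Huang and Adeel, each node receives each cascade through one of two diffusion networks. One has known support and the other has rank at most $r$. The existing guarantee for this model concerns the EM algorithm and assumes global contraction and uniform curvature. We give a polynomial-time estimator that needs neither assumption. We assume a known hazard shape, interior mixing probabilities, layers that differ in every column, an incoherence condition, and source probability at least $p>0$ at every transmitting node. The estimator converges geometrically from every starting value. For $N$ nodes and any number $C$ of cascades, its mean squared error is at most of order $KN/(pC)$. The factor $K$ is explicit and depends only on the total rate per node, the observation window and the margins in the assumptions. When these are fixed and sources are uniform, the resulting rate $N^2/C$ is optimal in the worst case, and the low-rank layer has error of order $rN\log N/C$, which is optimal up to the logarithm. If also the rank is known, every node can be a source and the known support includes the diagonal, then one scoring step gives an error whose leading term is at most the model dimension divided by $C$ times a local information constant. We prove that this constant is positive.

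## 1 Introduction

A cascade is the spread of a change of state, such as an infection or the adoption of an idea, through a connected population. The network that carries it is rarely observed, but the activation times often are. Continuous-time graph models connect the two by treating each transmission as a survival time (Gomez-Rodriguez et al. 2011). Abrahao et al. (2013) and Daneshmand et al. (2014) study how many cascades are needed to recover a single network.

Real cascades travel over several kinds of relation. Wang et al. (2014) assign each cascade to one of several networks. Hoffmann et al. (2020) give moment estimators for a mixture of two graphs, in discrete time and with the infecting edges observed. Both use one hidden label per cascade. Yuan, Huang and Adeel (2025), referred to below as YHA, give every node its own label in every cascade; see also Huang et al. (2025). Their model has a structural layer $\Theta$ on a known graph, a low-rank latent layer $\Psi$, and node-wise mixing probabilities $\pi$.

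The main result of YHA, their Theorem 4.1, bounds the squared error of the EM iterates. The bound consists of a geometrically decaying term, a term defined through assumed gradient deviations, and a multiple of

$$
\frac{s^\star\log (s^\star/\delta)}{\gamma_l^2C}+\frac{r\sqrt{N^2d_2+Nd_1}\,\log (2N/\delta)}{\gamma_l^2C}+\frac{N\log (N/\delta)}{C}. \tag{1}
$$

Here $s^\star$ counts structural edges, $d_1$ and $d_2$ are the largest degree and codegree of the latent layer, and $\gamma_l$ is a uniform curvature constant. The theorem assumes that the posterior label probabilities depend on the parameters weakly enough for EM to contract everywhere. Their Corollary 4.2 keeps this hypothesis and the same error terms. We know of no other convergence rate for the model.

These hypotheses are restrictive. Proposition 2 shows that no positive $\gamma_l$ exists on the stated parameter space. It also shows that, for exponential transmission, removing the degenerate points still leaves (1) of order at least $rN^3/(C\log N)$, provided that the latent layer is nonzero and the radii of the parameter space are bounded below.

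In this paper, we obtain a global guarantee from identification conditions alone, using a different estimator. The conditions are Assumptions 1–3, which are quantitative forms of the source, separation and incoherence conditions of YHA. Theorem 1 gives geometric convergence from every starting value and an explicit error bound at every sample size. With uniform sources, bounded total rates, and a fixed window and margins, the error is $O(N^2/C)$ overall and $O(rN\log N/C)$ for $\Psi$, whatever $d_1$ and $d_2$ are. Theorem 2 shows that the first rate is optimal in the worst case and the second is optimal up to the logarithm. Theorem 3 assumes in addition that the rank is known, all nodes can be sources, and the known graph includes the diagonal. It gives a leading error term $(s+2rN+N)/(\gamma C)$, where $s$ counts the edges of the known graph and $\gamma>0$ is the information at the true parameter.

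The construction draws on several known ideas. Using only the first transmission of each cascade is the First-Edge principle of Abrahao et al. (2013). We combine it with the Nelson–Aalen estimator (Aalen 1978) and classical two-point moment formulas, in the spirit of Hoffmann et al. (2020). Our completion step is an iterative imputation (Mazumder et al. 2010; Zhu et al. 2022) over a constrained version of the Fantope (Vu et al. 2013). The final correction is Le Cam's one-step method (van der Vaart 1998, Section 5.7). The main new point is that incoherence supplies, for each node, a detectable incoming edge on which we know which layer is faster. This resolves all $N$ label ambiguities, even when $\pi_i=1/2$ or the latent rates are individually too small to detect.

## 2 Directed graph model for cascades

Consider $N\ge2$ nodes observed over a window $[0,T]$. Let $h\ge0$ be a known hazard shape, put $H(t)=\int_0^th$, and assume $0<H(T)<\infty$. The exponential, Rayleigh and power-law models have $h(t)=1$, $h(t)=t$ and $h(t)=t^{-1}\mathbf 1(t>t_0)$, respectively.

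A cascade on a nonnegative matrix $\mathcal E$ starts at time zero from a source $J$, where $\mathbb P(J=j)=p_j$. Each ordered pair $j\ne i$ has an independent exponential clock $U_{ji}$ of rate $\mathcal E_{ji}$, which is infinite if the rate is zero. The delay from $j$ to $i$ is $\inf\{t:H(t)\ge U_{ji}\}$, so its hazard is $\mathcal E_{ji}h(t)$. The activation time $t_i$ is the smallest total delay along a path from $J$ to $i$, censored at $T$. Only the activation times are observed.

For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. The letter $c$ denotes a positive absolute constant whose value may change.

## 3 Method

### 3.1 Double mixture model

For each cascade, draw labels $Z_i\sim\mathrm{Bern}(\pi_i)$ independently of one another and of the source. The cascade then runs on the network with columns

$$
\mathcal E_{\cdot i}=Z_i\Theta_{\cdot i}+(1-Z_i)\Psi_{\cdot i}.
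$$

We observe $C$ independent cascades without their labels. Write $\Omega=(\Theta,\Psi,\pi)$ and $\|\Omega\|^2=\|\Theta\|_F^2+\|\Psi\|_F^2+\|\pi\|_2^2$, and let $\Omega^\star$ be the true parameter.

Both layers are nonnegative, and $\Theta^\star$ is supported on a known matrix $A\in\{0,1\}^{N\times N}$. Let $\bar A$ have entries $1-A_{ji}$. Diagonal rates do not affect the cascades, so we set $\Theta^\star_{ii}=0$ and require $\Psi^\star_{ii}=0$ unless $A_{ii}=1$.

### 3.2 Model identification

**Assumption 1.** We have $\pi^\star\in[\epsilon,1-\epsilon]^N$ with $\epsilon>0$, and $\operatorname{rank}\Psi^\star\le r$ with $1\le r\le N$. Every row and column sum of $\Theta^\star+\Psi^\star$ is at most $\Lambda$. Every node $j$ with an outgoing edge in either layer has $p_j\ge p>0$.

The bound $\Lambda$ may grow with $N$. The source condition is the one in Theorem 3.1 of YHA.

**Assumption 2.** For every $i$ there is $j\ne i$ with $|\Theta^\star_{ji}-\Psi^\star_{ji}|\ge\Delta>0$.

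This quantifies the separation in Proposition 1 of YHA. If the two columns coincide, then $\pi_i$ has no effect on the data.

Let $P_U$ and $P_V$ be the orthogonal projections onto the column and row spaces of $\Psi^\star$. Put $\mathcal N_i=\{j:A_{ji}=1\}$ and $\mathcal N'_j=\{i:A_{ji}=1\}$, and write $P[\mathcal N]$ for a principal submatrix.

**Assumption 3.** There are $\alpha_1,\alpha_2>0$ such that

$$
\max_i\|P_U[\mathcal N_i]\|_2\le\alpha_1^2,\qquad \max_j\|P_V[\mathcal N'_j]\|_2\le\alpha_2^2,\qquad \chi:=\alpha_1^2+\alpha_2^2+\sqrt2\,\alpha_1\alpha_2<1 .
$$

YHA use the condition $\mu\xi<1$ of Chandrasekaran et al. (2011). Here $\mu$ is the largest operator norm of a matrix supported on $A$ with entries in $[-1,1]$. The number $\xi$ is the largest absolute entry of a matrix $F$ with $\|F\|_2\le1$ and $(I-P_U)F(I-P_V)=0$.

**Proposition 1.** *If $\mu\xi<1$ and some row or column of $A$ has at least two nonzero entries, then Assumption 3 holds.*

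*Remark:* Assumption 3 can be much weaker. If the diagonal entries of $P_U$ and $P_V$ are at most $\mu_0r/N$, it allows degrees in $A$ up to $N/(4\mu_0r)$. This is the scaling that Hsu et al. (2011) obtained for matrix decomposition.

### 3.3 Model estimation

The estimator uses $A,h,T,\Lambda,\epsilon,r,\alpha_1,\alpha_2$. It does not use $p$ or $\Delta$. Put

$$
u=\tfrac13\min\{H(T),1/\Lambda\}.
$$

Dividing $H$ by $u$ and multiplying all rates by $u$ leaves the cascade law unchanged. Steps 1–4 use these normalized units, in which $H(T)\ge3$ and all row and column sums are at most $1/3$. The estimated rates are divided by $u$ at the end.

**Step 1: first transmissions.** For $j\ne i$, the clock $U_{ji}$ has survival function and cumulative hazard

$$
S_{ji}(x)=\pi_ie^{-x\Theta_{ji}}+(1-\pi_i)e^{-x\Psi_{ji}},\qquad \Gamma_{ji}(x)=-\log S_{ji}(x).
$$

Set $\Gamma_{ii}=0$. In cascade $k$, let $J_k$ be the source, let $I_k$ be the next activated node, and let $R_k$ be the value of $H$ at that activation. Put $R_k=\infty$ if there is no such activation. With $Y_j(x)=\#\{k:J_k=j,\ R_k\ge x\}$, define for $l=1,2,3$

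$$
\hat\Gamma_{ji}(l)=\sum_{k:\,J_k=j,\ I_k=i,\ R_k\le l}\frac1{\max\{Y_j(R_k),\,Y_j(0)/9\}},\qquad \hat S_{ji}(l)=e^{-\hat\Gamma_{ji}(l)}. \tag{2}
$$

**Step 2: mixing probabilities.** For $j\ne i$, put

$$
\hat v_{ji}=\big(\hat S_{ji}(2)-\hat S_{ji}(1)^2\big)_+,\qquad 
\hat w_{ji}=\hat S_{ji}(3)-3\hat S_{ji}(1)\hat S_{ji}(2)+2\hat S_{ji}(1)^3 .
$$

Give $j$ the score $\hat v_{ji}$ if $A_{ji}=0$, and the score $(1-\alpha_1^2)^2\hat v_{ji}^2$ if $A_{ji}=1$. For a node $j\neq i$ of largest score, set

$$
\hat\pi_i=\frac12+\frac{(2A_{ji}-1)\,\hat w_{ji}}{2\sqrt{\hat w_{ji}^2+4\hat v_{ji}^3}},
$$

with $0/0=0$, and truncate this value to $[\epsilon,1-\epsilon]$.

**Step 3: latent layer.** Let $\varphi(y)=-\log(1-y')$, where $y'$ is $y$ truncated to $[0,1/2]$. Estimate the entries outside $A$ by

$$
\tilde\Psi_{ji}=\bar A_{ji}\,\varphi\!\left(\frac{1-\hat S_{ji}(1)}{1-\hat\pi_i}\right).
$$

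Suppose that $\alpha_2\le\alpha_1$. Otherwise, run iteration (3) on the transposed matrices, with $\alpha_1$ and $\alpha_2$ exchanged. Let

$$
\mathcal F=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le r,\ P[\mathcal N_i]\preceq\alpha_1^2I\text{ for all }i\}.
$$

From any matrix $\Phi^{(0)}$, iterate

$$
X^{(m)}=\tilde\Psi+A\odot\Phi^{(m-1)},\qquad \Phi^{(m)}=P^{(m)}X^{(m)}, \tag{3}
$$

where $P^{(m)}\in\mathcal F$ maximizes $\langle P,X^{(m)}X^{(m)\top}\rangle$ to within $1/C$. This is a semidefinite program of size polynomial in $N$, and a small multiple of $I$ is strictly feasible. To obtain $\Psi^{(m)}$, truncate the entries of $\Phi^{(m)}$ to $[0,1/3]$ and project onto the Frobenius ball of radius $\sqrt r/3$.

**Step 4: structural layer.** For $j\ne i$, set

$$
\Theta^{(m)}_{ji}=A_{ji}\,\varphi\!\left(\frac{1-\hat S_{ji}(1)-(1-\hat\pi_i)\big(1-e^{-\Psi^{(m)}_{ji}}\big)}{\hat\pi_i}\right),
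$$

and set the diagonal to zero. The output is $\Omega^{(m)}=(\Theta^{(m)},\Psi^{(m)},\hat\pi)$.

## 4 Theory

In this section, we establish computational and statistical convergence and then examine optimality. All statements use the original units, and the proofs are in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For a sufficiently large absolute constant $c$, put*

$$
K=\frac{c\,(1+u^{-2})}{\epsilon^{10}(1-\chi)^8(u\Delta)^{12}},\qquad 
\Delta_{\rm comp}=\frac{c}{\epsilon^{2}}\,\chi^{2m-2}\,\|\Phi^{(0)}-\Psi^\star\|_F^2 .
$$

*For every $C\ge1$, every $m\ge1$ and every fixed $\Phi^{(0)}$,*

$$
\mathbb E\|\Omega^{(m)}-\Omega^\star\|^2\le\Delta_{\rm comp}+\frac{KN}{pC}. \tag{4}
$$

*Let $0<\delta<1$ and $\ell=\log(2N/\delta)$. With probability at least $1-\delta$, simultaneously for all $m\ge 1$ and all $\Phi^{(0)}$,*

$$
\begin{aligned}
\|\Omega^{(m)}-\Omega^\star\|^2&\le\Delta_{\rm comp}+\frac{KN\ell}{pC},\\
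\|\Psi^{(m)}-\Psi^\star\|_F^2&\le\Delta_{\rm comp}+\frac{Kr\ell}{pC},\qquad
\max_i|\hat\pi_i-\pi_i^\star|^2\le\frac{K\ell}{pC}.
\end{aligned}\tag{5}
$$

*Remark 1:* From $\Phi^{(0)}=0$, taking $m_C=1+\lceil(\log C)/(1-\chi)\rceil$ iterations gives $\Delta_{\rm comp}\le Kr/C^2$. The statistical error is therefore reached in polynomial time. No lower bound is needed on the nonzero rates, on the nonzero singular values of $\Psi^\star$, or on $|\pi_i^\star-1/2|$. Bounded $\Lambda$ allows a fully dense latent layer with entries of order $1/N$.

The following lower bounds apply to all estimators, including those that use the entire cascades.

**Theorem 2.** *Let the source be uniform.*

*(a) Let $N$ be a multiple of $8$ and let $1\le r\le N/8$. There is a matrix $A$ for which the following holds for every $h$ and $T$. Over the parameters satisfying Assumptions 1–3 with $\epsilon=1/4$, $\Lambda=1/3$, $\Delta=1/8$ and $\alpha_1=\alpha_2=1/2$, the minimax mean squared errors for $\Theta$ and for $\pi$ are each at least $cN\min\{1,N/C\}$. The minimax mean squared error for $\Psi$ is at least $cr\min\{1,N/C\}$.*

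*(b) In the exponential model, fix any known layers for which the column sums of $\Theta^\star+\Psi^\star$ are at most $\Lambda$. Then*

$$
\inf_{\hat\pi}\ \sup_{\pi\in[1/4,3/4]^N}\mathbb E\|\hat\pi-\pi\|_2^2\ge cN\min\{1,\,Ne^{-\Lambda T}/C\}.
$$

If $H(T)\ge3$, then $K$ is an absolute constant on the class in part (a). For $C\ge N$, the rate in (4) is therefore optimal, and the rate for $\Psi$ in (5) is optimal up to the logarithm. Part (b) shows that, for exponential transmission with bounded $\Lambda T$, the order $N^2/C$ is unavoidable on every network.

To compare Theorem 1 with (1), we evaluate $\gamma_l$. In YHA, $Q_1(\Theta\mid\Omega')$ and $Q_2(\Psi\mid\Omega')$ are the average log-likelihoods of the two layers, weighted by the posterior label probabilities under $\Omega'$. Their parameter space includes $\Theta=0$, and $\Psi$ ranges over the set $\Xi$ of matrices in $[0,\beta_2]^{N\times N}$ with nuclear norm at most $\rho$. The constant $\gamma_l$ bounds the eigenvalues of the negative expected Hessians from below, uniformly in both arguments.

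**Proposition 2.** *(a) If $\Theta'=0$ and $\Psi'$ has positive entries, then $Q_1(\cdot\mid\Omega')$ is linear and is maximized at zero.*

*(b) In the exponential model, for any true parameter and any $\Omega'$, the Hessian in the off-diagonal coordinates satisfies*

$$
\inf_{\Psi\in\Xi}\lambda_{\min}\big(-\nabla^2\mathbb EQ_2(\Psi\mid\Omega')\big)\le\frac{1+\log N}{N\min\{\rho^2,(N-1)\beta_2^2\}} .
$$

*Remark 2:* By part (a), a positive $\gamma_l$ requires a restriction on $\Omega'$. Part (b) holds under any such restriction. If $d_2\ge1$ and $\rho,\beta_2$ are bounded below, it makes (1) at least of order $rN^3/(C\log N)$. With uniform sources and bounded $K$, the rate in (4) is smaller by a factor of order $rN/\log N$.

Steps 1–4 use only the first transmission of each cascade, and $K$ is large when the total rates are large. One scoring step recovers the information in the later activations. Let $s$ be the number of off-diagonal ones in $A$, and regard $\Theta$ as a vector of these $s$ coordinates. Let $\mathcal B$ be the box in which all rates lie in $[0,1/u]$ and $\pi\in[\epsilon,1-\epsilon]^N$.

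Put $x_j(t)=h(t-t_j)\mathbf 1(t>t_j)$ and $\bar x(t)=\int_0^tx$. Let $\mathsf N_i$ count the activation of node $i$ in $(0,T)$. The likelihood of the history factorizes over the labels, so $\mathsf N_i$ has observed intensity

$$
\lambda_i(t;\Omega)=\mathbf 1(t\le t_i)\,\big\langle\varpi_i\Theta_{\cdot i}+(1-\varpi_i)\Psi_{\cdot i},\,x(t)\big\rangle,
$$

where the posterior weight $\varpi_i$ satisfies $\operatorname{logit}\varpi_i=\operatorname{logit}\pi_i-\langle\Theta_{\cdot i}-\Psi_{\cdot i},\bar x(t)\rangle$. Fix $0<\varsigma\le1$. With $0/0=0$, define for one cascade

$$
\nu_i=\frac{\nabla\lambda_i}{\lambda_i+\varsigma\|x\|_1},\qquad 
\mathcal U(\Omega)=\sum_i\int_0^T\nu_i\,(d\mathsf N_i-\lambda_i\,dt),\qquad 
\mathcal I(\Omega)=\sum_i\int_0^T\nu_i\nabla\lambda_i^\top dt .
$$

The damping by $\varsigma$ keeps these quantities bounded when some rates vanish.

Compute a pilot $\Omega^\circ$ from $\lfloor C^{2/3}\rfloor$ cascades, using $\Phi^{(0)}=0$ and $m_C$ iterations. Average $\mathcal U(\Omega^\circ)$ and $\mathcal I(\Omega^\circ)$ over the other cascades to obtain $\hat{\mathcal U}$ and $\hat{\mathcal I}$. Let

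$$
\mathcal T=\{(\Theta,\Psi,\pi):(I-P_U)\Psi(I-P_V)=0\},
$$

and define the linear space $\mathcal T^\circ$ in the same way from the leading $r$ singular vectors of $\Psi^\circ$. Write $\Pi$ and $\Pi^\circ$ for the orthogonal projections onto these spaces. Solve the linear system

$$
\Pi^\circ\big\{\hat{\mathcal I}(\Omega-\Omega^\circ)-\hat{\mathcal U}\big\}=0,\qquad\Omega\in\mathcal T^\circ, \tag{6}
$$

and let $\hat\Omega$ be the projection of the solution onto $\mathcal B$. If there is no unique solution, put $\hat\Omega=\Omega^\circ$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $\operatorname{rank}\Psi^\star=r$, and that $A_{jj}=1$ and $p_j\ge p$ for all $j$. Let $\mathcal I_\varsigma$ be $\Pi\,\mathbb E\mathcal I(\Omega^\star)\,\Pi$ regarded as an operator on $\mathcal T$, and let $\gamma$ be its smallest eigenvalue. There is a fixed polynomial $M$ in*

$$
N,\ H(T),\ 1/u,\ 1/p,\ 1/\epsilon,\ 1/\Delta,\ 1/(1-\chi),\ 1/\varsigma,\ 1/\sigma_r(\Psi^\star)
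$$

*such that $\gamma\ge1/M$ and, for all $C\ge2$,*

$$
\mathbb E\|\hat\Omega-\Omega^\star\|^2\le\frac{\operatorname{tr}\mathcal I_\varsigma^{-1}}{C}+\frac{M}{C^{8/7}}\le\frac{s+2rN+N}{\gamma C}+\frac M{C^{8/7}} .
$$

*Remark 3:* The leading term has no logarithm and no codegree factor, and it uses curvature only at the true parameter. The remainder is of lower order once $C$ exceeds a polynomial in the listed quantities. If all permitted rates are positive, then $\mathcal I_\varsigma$ increases to the Fisher information on $\mathcal T$ as $\varsigma\downarrow0$. In that case the leading term can be made arbitrarily close to the Cramér–Rao bound.

## 5 Conclusion

Under Assumptions 1–3, the double mixture model can be estimated in polynomial time, from any starting value, with an explicit error bound at every sample size. The guarantee concerns the estimator constructed here and does not establish convergence of EM. The exponents in $K$ and $M$ have not been optimized, and a logarithmic gap remains for the latent layer. Extensions to an unknown structural graph and to more than two layers are left open.

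## Appendix

### A. Proof of Proposition 1

The case $\Psi^\star=0$ is immediate. Otherwise, let $a=\|P_Ue_j\|_2$ and $b=\|P_Ve_i\|_2$ be maximal over $j$ and $i$. Since $\mu\ge\|A\|_2$, every row and column of $A$ has at most $\mu^2$ ones. Thus $\mu\ge\sqrt2$ and $\xi<1/\sqrt2$. Bounding the norm of each principal submatrix by its trace, we may take $\alpha_1=\mu a$ and $\alpha_2=\mu b$.

Put $\mathbf u=P_Ue_j/a$ and $\mathbf v=P_Ve_i/b$. The matrices $\mathbf ue_i^\top$ and $e_j\mathbf v^\top$ are admissible in the definition of $\xi$, so $a,b\le\xi$. We can therefore write

$$
e_j=\sin\phi\,\mathbf u+\cos\phi\,\mathbf u',\qquad e_i=\sin\psi\,\mathbf v+\cos\psi\,\mathbf v',
$$

with $0<\phi,\psi<\pi/4$ and unit vectors $\mathbf u'\in\ker P_U$ and $\mathbf v'\in\ker P_V$. The matrix $\mathbf u\mathbf v'^\top+\mathbf u'\mathbf v^\top$ is also admissible, and its $(j,i)$ entry is $\sin(\phi+\psi)$. Hence $\sin(\phi+\psi)\le\xi$ and $\cos(\phi+\psi)>1/\sqrt2$. It follows that

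$$
\xi^2\ge\sin^2(\phi+\psi)=a^2+b^2+2ab\cos(\phi+\psi)\ge a^2+b^2+\sqrt2ab .
$$

Thus $\chi\le\mu^2\xi^2<1$. ∎

### B. Proof of Theorem 1

We work in normalized units, drop the stars, and write $\Delta$ for $u\Delta$. Put

$$
n=pC,\qquad D(l)=\hat\Gamma(l)-\Gamma(l),\qquad\eta_i=\max_{j,l}|D_{ji}(l)|,\qquad\eta^2=\sum_{l=1}^3\|D(l)\|_F^2 .
$$

We use two elementary facts. If $|F_{ji}|\le G_{ji}$ for all $j,i$, then $\|F\|_2\le\|G\|_2$. A nonnegative matrix whose row and column sums are at most $t$ has operator norm at most $t$.

**Lemma 1.** *We have $\eta^2\le300N$ and $\mathbb E\eta^2\le cN/n$. For every fixed $B\in\{0,1\}^{N\times N}$, every $l\in\{1,2,3\}$ and every $0<z\le1$,*

$$
\mathbb P\big(\|B\odot D(l)\|_2>z\big)\le4Ne^{-nz^2/c}.
$$

*Proof.* Given $J=j$, the clocks $U_{ji}$, $i\neq j$, involve distinct labels and are therefore independent. The smallest of them causes the first transmission. With $G_j=\prod_{i\ne j}S_{ji}$, we have for $x\le3$

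$$
\mathbb P(J_k=j,\ I_k=i,\ R_k\in dx)=p_jG_j(x)\,d\Gamma_{ji}(x). \tag{7}
$$

Since $\Gamma_{ji}(x)\le x(\Theta_{ji}+\Psi_{ji})$, the row and column sums of $\Gamma(x)$ are at most one, and $G_j(x)\ge e^{-1}$. If $j$ has no outgoing edge, then row $j$ of both $\Gamma$ and $\hat\Gamma$ vanishes, so we ignore such rows. Every row of $\hat\Gamma(l)$ sums to at most $9$. Every row of $D(l)$ thus has norm at most $10$, which gives the first claim.

Fix $l$ and suppress it from the notation. Define $\bar\Gamma$ by replacing the denominator in (2) with $Cp_jG_j(R_k)$. By (7),

$$
\mathbb E\bar\Gamma=\Gamma,\qquad\operatorname{Var}\bar\Gamma_{ji}\le e\,\Gamma_{ji}/n .
$$

Let $\zeta_j=\sup_{x\le3}|Y_j(x)/(Cp_jG_j(x))-1|$. The right-continuous version of this ratio is a martingale in $x$ with mean one. Also, $Y_j(3)$ is binomial with mean at least $n/e$. Doob's inequalities, with the binomial variance and moment generating function, give

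$$
\mathbb E\zeta_j^2\le4e/n,\qquad\mathbb P(\zeta_j>z)\le2e^{-nz^2/(3e)}\quad(0<z\le1). \tag{8}
$$

If $\zeta_j\le1/2$, then $Y_j(x)\ge Y_j(0)/(3e)>Y_j(0)/9$ for $x\le3$. The denominator in (2) is then $Y_j(R_k)$, and

$$
|\hat\Gamma_{ji}-\bar\Gamma_{ji}|\le2\zeta_j\bar\Gamma_{ji},\qquad|D_{ji}|\le2|\bar\Gamma_{ji}-\Gamma_{ji}|+2\zeta_j\Gamma_{ji}. \tag{9}
$$

The second claim follows from

$$
\mathbb E\sum_iD_{ji}^2\le100\,\mathbb P(\zeta_j>1/2)+8e/n+8\,\mathbb E\zeta_j^2\le c/n .
$$

For the last claim we use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). It applies to independent centered $N\times N$ matrices $F_k$ with $\|F_k\|_2\le b$, for which $\sum\mathbb EF_kF_k^\top$ and $\sum\mathbb EF_k^\top F_k$ have norm at most $v$. It states that

$$
\mathbb P\Big(\Big\|\sum F_k\Big\|_2\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
$$

Each cascade contributes to at most one entry of $B\odot\bar\Gamma$, and the contribution is at most $e/n$. By (7), both sums of uncentered second moments are diagonal with entries at most $e/n$. We may therefore take $b=2e/n$ and $v=e/n$. Together with (8), this shows that $\|B\odot(\bar\Gamma-\Gamma)\|_2\le z/4$ and $\max_j\zeta_j\le z/4$, except with probability $4Ne^{-nz^2/c}$. On this event, (9) gives

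$$
\|B\odot D\|_2\le z/4+(z/2)(1+z/4)\le z .\qquad∎
$$

**Lemma 2.** *Let $b_0=(1-\chi)^2\epsilon^2\Delta^4/16$ and $L=24b_0^{-3/2}$. Then $|\hat\pi_i-\pi_i|\le L\eta_i$ for every $i$.*

*Proof.* Fix $i$. Put $q=\pi_i(1-\pi_i)\in[\epsilon/2,1/4]$ and $g_j=e^{-\Theta_{ji}}-e^{-\Psi_{ji}}$. The numbers $S_{ji}(l)$ are the moments of $e^{-\Psi_{ji}}+g_jZ_i$. The population versions of $\hat v_{ji}$ and $\hat w_{ji}$ are its second and third central moments,

$$
v_j=qg_j^2,\qquad w_j=q(1-2\pi_i)g_j^3 .
$$

Since $(1-2\pi_i)^2+4q=1$, whenever $g_j\ne0$ we have

$$
\pi_i=\frac12-\frac{\operatorname{sgn}(g_j)\,w_j}{2\sqrt{w_j^2+4v_j^3}} . \tag{10}
$$

Let $b_j$ be the population score of $j$, and let $b^*=\max_{j\ne i}b_j$. For the index in Assumption 2, $|g_j|\ge e^{-1/3}\Delta$. Hence $v_j\ge\epsilon\Delta^2/4$ for this index, and $b^*\ge b_0$.

Step 2 uses the sign $1-2A_{ji}$ in (10). If $A_{ji}=0$, then $g_j\ge0$. The sign can therefore be wrong only if $A_{ji}=1$ and $g_j>0$. We show that such an index has a small score.

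For such an index, $g_j\le\Psi_{ji}\le\|\Psi_{\cdot i}\|_2$. The column $\Psi_{\cdot i}$ lies in the range of $P_U$, so Assumption 3 and the column sum bound give

$$
(1-\alpha_1^2)g_j^2\le\sum_{k\notin\mathcal N_i}\Psi_{ki}^2\le\tfrac13\max_{k\notin\mathcal N_i}\Psi_{ki}.
$$

A maximizing $k$ differs from $i$ by our convention on the diagonal. It satisfies $g_k\ge e^{-1/3}\Psi_{ki}\ge2(1-\alpha_1^2)g_j^2$. Thus

$$
b^*\ge qg_k^2\ge4q(1-\alpha_1^2)^2g_j^4=4b_j/q\ge16b_j . \tag{11}
$$

All true and estimated survival values lie in $[0,1]$, and they differ by at most $\eta_i$. Hence $|\hat v_{ji}-v_j|\le3\eta_i$ and $|\hat w_{ji}-w_j|\le13\eta_i$, and every score has error at most $6\eta_i$.

If $\eta_i>b_0/24$, the lemma is trivial. Otherwise, the selected index has $b_j\ge b^*-12\eta_i\ge b^*/2$. By (11), its sign is correct. Moreover, $v_j\ge b_j\ge b_0/2$. The vector $y=(w_j,2v_j^{3/2})$ is estimated with error at most $\sqrt{13^2+9^2}\,\eta_i\le16\eta_i$. Normalizing both vectors multiplies this error by at most $2/\|y\|_2$. Formula (10) now gives

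$$
|\hat\pi_i-\pi_i|\le8\eta_iv_j^{-3/2}\le L\eta_i .\qquad∎
$$

**Lemma 3.** *Suppose that $\alpha_2\le\alpha_1$. Let $X=\Psi+W+E$, where $E$ is supported on $A$, and let $\omega\ge\min\{\sqrt r\|W\|_2,\|W\|_F\}$. If $P\in\mathcal F$ maximizes $\langle P,XX^\top\rangle$ to within $\omega^2$, then*

$$
\|A\odot(PX-\Psi)\|_F\le\chi\|E\|_F+5\omega,\qquad\|PX-\Psi\|_F\le2\|E\|_F+5\omega .
$$

*Proof.* Put $X_0=\Psi+E$, $a=\|E\|_F$, $B=(I-P)^{1/2}$ and $y=\|BX_0\|_F$. The matrices $P^{1/2}W$, $PW$, $P_UW$ and $WP_V$ all have Frobenius norm at most $\omega$. Since $P_U\in\mathcal F$, approximate optimality gives

$$
y^2=\|(I-P_U)E\|_F^2+\langle P_U-P,X_0X_0^\top\rangle\le a^2+2\omega^2+2|\langle(P_U-P)X_0,W\rangle| .
$$

We have $(P_U-P)X_0=(I-P)\Psi P_V+(P_U-P)E$, so the last inner product has absolute value at most $(y+a)\omega+2a\omega$. Thus $(y-\omega)^2\le(a+3\omega)^2$, and

$$
y\le a+4\omega . \tag{12}
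$$

The second claim follows from $PX-\Psi=E-(I-P)X_0+PW$.

For the first claim, define the linear operator

$$
\mathcal KF=F-(I-P)F(I-P_V)=PF+(I-P)FP_V .
$$

It is self-adjoint and positive semidefinite for the Frobenius inner product. If $F$ is supported on $A$, then $\langle F,PF\rangle\le\alpha_1^2\|F\|_F^2$ and $\|FP_V\|_F\le\alpha_2\|F\|_F$. With $\sigma^2=\alpha_1^2+\alpha_2^2$, we obtain

$$
\langle F,\mathcal KF\rangle\le\sigma^2\|F\|_F^2 . \tag{13}
$$

Because $X_0(I-P_V)=E(I-P_V)$, inequalities (12) and (13) give

$$
\|BX_0P_V\|_F^2=y^2-a^2+\langle E,\mathcal KE\rangle\le\sigma^2a^2+8a\omega+16\omega^2 .
$$

Since $\alpha_2\le\sigma\le1$, it follows that $\alpha_2\|BX_0P_V\|_F\le\alpha_2\sigma a+4\omega$.

Now write $PX-\Psi=\mathcal KE-(I-P)X_0P_V+PW$. Take its inner product with a matrix $F$ of unit Frobenius norm supported on $A$. By (13) and the Cauchy–Schwarz inequality for $\mathcal K$, the result is at most

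$$
\sigma^2a+\alpha_2\|BX_0P_V\|_F+\omega\le(\sigma^2+\alpha_2\sigma)a+5\omega .
$$

Finally, $\sigma\le\sqrt2\alpha_1$ implies $\sigma^2+\alpha_2\sigma\le\chi$. ∎

*Proof of Theorem 1.* We first bound $W=\tilde\Psi-\bar A\odot\Psi$. In this proof, $\Gamma,\hat\Gamma,D$ without an argument are evaluated at $1$. Put

$$
f(x,\pi)=\varphi\big((1-e^{-x})/(1-\pi)\big).
$$

Outside $A$, we have $\Psi_{ji}=f(\Gamma_{ji},\pi_i)$ and $\tilde\Psi_{ji}=f(\hat\Gamma_{ji},\hat\pi_i)$. Since $\varphi$ is $2$-Lipschitz, $f$ is $(2/\epsilon)$-Lipschitz in $x\geq0$, and outside $A$

$$
|f(\Gamma_{ji},\hat\pi_i)-f(\Gamma_{ji},\pi_i)|\le2\epsilon^{-1}\Psi_{ji}|\hat\pi_i-\pi_i| .
$$

Lemma 2 therefore gives

$$
\|\hat\pi-\pi\|_2\le L\eta,\qquad\|W\|_F\le cL\eta/\epsilon . \tag{14}
$$

For the operator norm, note that $|\varphi'(y)-1|\le2y$ for almost every $y>0$. Hence $|\partial_xf(x,\hat\pi_i)-(1-\hat\pi_i)^{-1}|\le3x/\epsilon^2$ almost everywhere. Outside $A$, it follows that

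$$
\Big|W_{ji}-\frac{D_{ji}}{1-\hat\pi_i}\Big|\le\frac{3\eta_i}{\epsilon^2}(\Gamma_{ji}+\hat\Gamma_{ji})+\frac{2L\eta_i}{\epsilon}\Psi_{ji}.
$$

Suppose that $\|\bar A\odot D\|_2\le z$ and $\max_i\eta_i\le z$ for some $z\le1$. Then $\|\bar A\odot\hat\Gamma\|_2\le2$. Entrywise domination and $L\ge1/\epsilon$ give

$$
\|W\|_2\le cLz/\epsilon . \tag{15}
$$

Next we run the iteration. Let $E_m=A\odot(\Phi^{(m)}-\Psi)$, so that $X^{(m)}=\Psi+W+E_{m-1}$. Apply Lemma 3, after transposing if necessary, with

$$
\omega=\min\{\sqrt r\|W\|_2,\|W\|_F\}+C^{-1/2}.
$$

Induction gives $\|E_m\|_F\le\chi^m\|E_0\|_F+5\omega/(1-\chi)$. Since $\|\Psi\|_F\le\sqrt r\|\Psi\|_2\le\sqrt r/3$, the last two operations of Step 3 are projections onto convex sets containing $\Psi$. Thus

$$
\|\Psi^{(m)}-\Psi\|_F\le2\chi^{m-1}\|E_0\|_F+\frac{15\omega}{1-\chi}. \tag{16}
$$

In Step 4, comparing the argument of $\varphi$ with $1-e^{-\Theta_{ji}}$ yields

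$$
|\Theta^{(m)}_{ji}-\Theta_{ji}|\le\frac2\epsilon\Big(|D_{ji}|+|\Psi^{(m)}_{ji}-\Psi_{ji}|+(\Theta_{ji}+\Psi_{ji})|\hat\pi_i-\pi_i|\Big).
$$

Combining this with (14) and (16), we obtain the deterministic bound

$$
\|\Omega^{(m)}-\Omega\|^2\le\frac c{\epsilon^2}\chi^{2m-2}\|E_0\|_F^2+\frac{cL^2}{\epsilon^4(1-\chi)^2}\Big(\eta^2+\frac1C\Big). \tag{17}
$$

Here $L^2=c(1-\chi)^{-6}\epsilon^{-6}\Delta^{-12}$. Taking expectations and using Lemma 1 proves (4) in normalized units.

For (5), set $z=\sqrt{c_1\ell/n}$ with a large absolute constant $c_1$. If $z>1$, the claims follow from (17) and the deterministic bounds $\eta^2\le300N$, $\|\Psi^{(m)}-\Psi\|_F^2\le r$ and $|\hat\pi_i-\pi_i|\le1$.

If $z\le1$, apply Lemma 1 for $l=1,2,3$ with $B$ equal to $\bar A$, to the all-ones matrix, and to each matrix with a single one. By a union bound, with probability at least $1-\delta$,

$$
\|\bar A\odot D\|_2\le z,\qquad\eta^2\le3Nz^2,\qquad\max_i\eta_i\le z .
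$$

This event does not depend on $m$ or $\Phi^{(0)}$. On it, the first bound in (5) follows from (17), the second from (15) and (16), and the third from Lemma 2.

Returning to the original units multiplies squared errors in the rates by $u^{-2}$, which gives the stated $K$. ∎

### C. Proof of Theorem 2

We use the following form of Assouad's lemma (Tsybakov 2009, Theorem 2.12). Suppose that parameters are indexed by $\{0,1\}^k$ and that their squared distances are at least $d^2$ times the Hamming distance. If the data laws at neighboring indices have Kullback–Leibler divergence at most $1/2$, then the minimax mean squared error is at least $ckd^2$.

(a) Divide the nodes into blocks of eight. Let $A$ consist of the diagonal and a directed cycle through each block. Fix $0<t\le1/2$, and give block $k$ three bits $a_k,b_k,c_k$. Within that block, set

- $\Theta_{ji}=(1+ta_k)/6$ on the cycle edges;
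- $\pi_i=(1+tb_k)/4$ at every node;
- $\Psi_{ji}=(1+tc_k)/144$ for all $j,i$, provided that $k\le r$.

All other rates are zero. Row and column sums are at most $1/4+1/12=1/3$. On each cycle edge, the layers differ by at least $1/6-1/96>1/8$. Each principal submatrix in Assumption 3 is either zero or a $2\times2$ matrix with entries $1/8$. Hence all the assumptions hold with the stated constants.

Vary one family of bits and hold the other two fixed. Flipping a bit changes the corresponding parameter by squared distance at least $ct^2$. It affects a cascade only when the source lies in that block, which has probability $8/N$. Given such a source, the cascade is a function of eight labels and 56 clocks. By the chain rule, each of these contributes at most $t^2/2$ to the divergence. The divergence for $C$ cascades is therefore at most $256Ct^2/N$.

Take $t^2=\min\{1/4,N/(512C)\}$. Assouad's lemma, with $N/8$ bits for $\Theta$ or $\pi$ and $r$ bits for $\Psi$, gives the claims.

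(b) Given any labels, a simple path with $k$ edges has total delay at most $T$ with probability at most $T^k/k!$ times the product of its rates. The column sums of $(\Theta^\star+\Psi^\star)^k$ are at most $\Lambda^k$. Summing over paths and averaging over the source, node $i$ is activated with probability at most $e^{\Lambda T}/N$.

Fix the other mixing probabilities, and let $\mathbb P_0$ and $\mathbb P_1$ be the cascade laws given $Z_i=0$ and $Z_i=1$. Couple the two cascades through the same source and the same clocks into all other nodes. They agree unless $i$ is activated in at least one of them. Hence $\int|d\mathbb P_1-d\mathbb P_0|\le4e^{\Lambda T}/N$.

For $\pi_i\in[1/4,3/4]$, the mixture law dominates $(\mathbb P_0+\mathbb P_1)/4$. Changing $\pi_i$ by $t$ within this interval therefore gives chi-squared divergence at most

$$
4t^2\int|d\mathbb P_1-d\mathbb P_0|\le16t^2e^{\Lambda T}/N .
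$$

This also bounds the Kullback–Leibler divergence. Apply Assouad's lemma to $\pi\in\{1/4,1/4+t\}^N$ with $t^2=\min\{1/4,Ne^{-\Lambda T}/(32C)\}$. ∎

### D. Proof of Proposition 2

(a) Under $\Omega'$, the structural layer has posterior weight zero at every activated node other than the source. The remaining terms of $Q_1$ are weighted log survival probabilities. These are linear in $\Theta$ with nonpositive coefficients.

(b) If $i$ is activated and is not the source, let $k_i$ be the number of nodes activated before it. Otherwise put $k_i=\infty$. Every cascade satisfies $\sum_i1/k_i\le1+\log N$. Hence some $i$ has $\mathbb E(1/k_i)\le(1+\log N)/N$.

Take $0<b<\min\{\beta_2,\rho/\sqrt{N-1}\}$. Choose $\Psi\in\Xi$ with off-diagonal entries $b$ in column $i$ and sufficiently small positive entries elsewhere. Let $x$ indicate the nodes activated before $i$. One cascade contributes $xx^\top/(bk_i)^2$, times a posterior weight in $[0,1]$, to the block of the negative Hessian belonging to column $i$. The expected block has dimension $N-1$ and trace at most $(1+\log N)/(Nb^2)$. Its smallest eigenvalue is thus at most $(1+\log N)/(N(N-1)b^2)$. Let $b$ increase to its upper limit. ∎

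### E. Proof of Theorem 3

We use the original units. The letter $M$ denotes a polynomial in the listed quantities and may increase from line to line.

*Positivity of the information.* Let $\dot\Omega\in\mathcal T$, and write dots for derivatives at $\Omega^\star$ in this direction. Put $\iota^2=\langle\dot\Omega,\mathcal I_\varsigma\dot\Omega\rangle$. While only the source $j$ is active, $\lambda_i(t)=h(t)\Gamma_{ji}'(H(t))$ and $\|x(t)\|_1=h(t)$. This state has probability $p_jG_j(H(t))$. Keeping only these contributions and applying the Cauchy–Schwarz inequality, we get for $l=1,2,3$

$$
\iota^2\ge\sum_{j\ne i}p_j\int_0^{3u}G_j(y)\frac{\dot\Gamma'_{ji}(y)^2}{\Gamma'_{ji}(y)+\varsigma}\,dy\ge\frac1M\sum_{j\ne i}\dot\Gamma_{ji}(lu)^2 .
$$

Thus $|\dot S_{ji}(lu)|\le M\iota$. For the index in Assumption 2, identity (10) holds in a neighborhood of $\Omega^\star$, and $v_j\ge1/M$. Differentiating it gives $|\dot\pi_i|\le M\iota$. Differentiating the definition of $S_{ji}(u)$ then gives

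$$
\big|\pi_i^\star e^{-u\Theta^\star_{ji}}\dot\Theta_{ji}+(1-\pi_i^\star)e^{-u\Psi^\star_{ji}}\dot\Psi_{ji}\big|\le M\iota\qquad(j\ne i). \tag{18}
$$

Since $A$ contains the diagonal and $\dot\Theta$ vanishes outside $A$, we obtain $\|\bar A\odot\dot\Psi\|_F\le M\iota$.

For $P=P_U$, the operator $\mathcal K$ of Lemma 3 is an orthogonal projection that fixes $\dot\Psi$. Inequality (13), which does not use the ordering of $\alpha_1$ and $\alpha_2$, gives $\|A\odot\dot\Psi\|_F^2\le\chi\|\dot\Psi\|_F^2$. Hence $\|\dot\Psi\|_F\le M\iota$, and (18) gives $\|\dot\Theta\|_F\le M\iota$. This proves $\gamma\ge1/M$.

*The pilot.* The box $\mathcal B$ contains $\Omega^\star$, $\Omega^\circ$ and $\hat\Omega$, and has diameter at most $M$. We may therefore assume that $C$ exceeds any fixed polynomial in the listed quantities, since otherwise the theorem follows by enlarging $M$.

Put $\tau=C^{-1/3}\sqrt{\log C}$. By (5), $\|\Omega^\circ-\Omega^\star\|\le M\tau$ with probability at least $1-C^{-2}$. Condition on such a pilot. Let $P_U^\circ$ and $P_V^\circ$ be its leading singular projections. By optimality of the truncated singular value decomposition, both $(I-P_U^\circ)\Psi^\star$ and $\Psi^\star(I-P_V^\circ)$ have Frobenius norm at most $2\|\Psi^\circ-\Psi^\star\|_F$. Dividing this bound by $\sigma_r(\Psi^\star)$ bounds $\|P_U^\circ-P_U\|_2$ and $\|P_V^\circ-P_V\|_2$. Using also $\Psi^\star=\Psi^\star(\Psi^\star)^+\Psi^\star$, where $+$ denotes the pseudoinverse, we obtain

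$$
\|\Pi^\circ-\Pi\|_2\le M\tau,\qquad\|\Omega^\star-\Pi^\circ\Omega^\star\|\le M\tau^2 . \tag{19}
$$

*Expansion of the score.* The logistic function has bounded derivatives. Hence the first two derivatives of $\lambda_i$ on $\mathcal B$ have norm at most $M\|x(t)\|_1$. It follows that $\nu_i$ is bounded by $M$ and is $M$-Lipschitz in $\Omega$. Also, $\int_0^T\|x\|_1dt\le NH(T)$.

Let $C_1=C-\lfloor C^{2/3}\rfloor$, and let $\mathcal M$ be the average over the remaining $C_1$ cascades of

$$
\sum_i\int_0^T\nu_i(\Omega^\circ)\,\big(d\mathsf N_i-\lambda_i(\Omega^\star)\,dt\big).
$$

These martingale integrals are independent, centered and bounded by $M$. Distinct nodes almost surely have no common jump, so

$$
\operatorname{Cov}\mathcal M=\frac1{C_1}\mathbb E\sum_i\int_0^T\nu_i(\Omega^\circ)\nu_i(\Omega^\circ)^\top\lambda_i(\Omega^\star)\,dt\preceq\frac{\mathbb E\mathcal I(\Omega^\star)+M\tau I}{C_1}. \tag{20}
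$$

The last step uses the Lipschitz bound and $\lambda_i\le\lambda_i+\varsigma\|x\|_1$. Hoeffding's inequality, applied entrywise, and the Lipschitz bounds show that

$$
\|\mathcal M\|+\|\hat{\mathcal I}-\mathbb E\mathcal I(\Omega^\star)\|_2\le M\tau
$$

with conditional probability at least $1-C^{-2}$. We work on this event. Taylor expansion of $\lambda_i$ gives

$$
\hat{\mathcal U}=\mathcal M+\hat{\mathcal I}(\Omega^\star-\Omega^\circ)+O(M\tau^2).
$$

By (19), equation (6) becomes

$$
\big(\Pi^\circ\hat{\mathcal I}\Pi^\circ+I-\Pi^\circ\big)(\Omega-\Pi^\circ\Omega^\star)=\Pi^\circ\mathcal M+O(M\tau^2).
$$

The operator on the left is within $M\tau$ of $\Pi\,\mathbb E\mathcal I(\Omega^\star)\Pi+I-\Pi$, whose inverse has norm at most $M$. For $C$ above a polynomial threshold, (6) therefore has a unique solution, and this solution satisfies

$$
\Omega-\Omega^\star=\mathcal I_\varsigma^{-1}\Pi\mathcal M+O(M\tau^2).
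$$

*The risk.* By (20),

$$
\mathbb E\|\mathcal I_\varsigma^{-1}\Pi\mathcal M\|^2\le(\operatorname{tr}\mathcal I_\varsigma^{-1}+M\tau)/C_1 .
$$

Projection onto $\mathcal B$ does not increase the error, and the two exceptional events contribute at most $MC^{-2}$. Hence

$$
\mathbb E\|\hat\Omega-\Omega^\star\|^2\le\left(\sqrt{\frac{\operatorname{tr}\mathcal I_\varsigma^{-1}+M\tau}{C_1}}+M\tau^2\right)^2+\frac M{C^2}\le\frac{\operatorname{tr}\mathcal I_\varsigma^{-1}}C+\frac{M\log C}{C^{7/6}} .
$$

After enlarging $M$, the last term is at most $MC^{-8/7}$. Finally, $\dim\mathcal T=s+r(2N-r)+N$, so $\operatorname{tr}\mathcal I_\varsigma^{-1}\le(s+2rN+N)/\gamma$. ∎
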